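# Secret Schedules Restore the Coherent Gain of Byzantine-Robust Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $N$ clients transmit together over the air, the channel-noise variance in their average update falls as $1/N^2$. Defenses against Byzantine clients give up part of this coherent gain by dividing the clients among time slots. We ask how much of it must be lost with $B$ attackers, $G$ slots and $p$ model parameters. The answer depends on whether the schedule is announced. If it is, the best adaptive protocol performs, up to constants, like a group of $(N/B)\min\{B,\log G,\log p\}$ honest clients transmitting in every slot. If each client learns only its own slots and $p\ge\min\{B^4,G^2\}$, this number becomes $(N/B)\min\{B,\sqrt G\}$. Both results have matching lower bounds. When $G\gg B^2$ and $p\gg B^4$, the noise term under a secret schedule is within a factor $1+o(1)$ of that of a server that knows the attackers. The protocol needs no trusted data and no bound on the attackers' power.

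## I. Introduction

In over-the-air federated learning (OTA-FL), the clients send uncoded model updates at the same time and the channel adds them [3]. This saves bandwidth, and it also suppresses noise. Aligned signals add in amplitude, so a group of $m$ clients delivers its average with noise variance proportional to $1/m^2$. We call this the *coherent gain*. The same superposition allows one Byzantine client to spoil the whole sum.

Sifaou and Li [1] answer this threat by splitting the clients at random into $G>2B$ groups, giving each group a slot, and taking the geometric median of the group averages. Their journal version [2] sharpens the noise term and treats heterogeneous data. Other defenses compute the geometric median over the air [4], let honest clients transmit at full power [5], or adapt the groups using reputations and a trusted dataset [6]. Outside the wireless setting, FedGT [7] applies group testing to overlapping sums, and bucketing [8] attains the optimal dependence on heterogeneity. These works analyze particular schemes. To our knowledge, none determines how much channel noise robustness makes unavoidable.

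We determine this for arbitrary adaptive and overlapping groups. A random group of more than $N/B$ clients usually contains an attacker, so $N/B$ looks like a natural limit on the useful group size. It is the limit, up to a logarithm that we identify, when the server announces the groups. It is far from the limit when each client learns only its own slots. The attackers then cannot spoil large groups without revealing who they are, and in high dimension $\Theta(B^2)$ slots are necessary and sufficient to recover the whole gain.

Our protocol uses Tardos's fingerprinting scores [9] in their interactive form [10], [11]. A fingerprinting code needs a signal that a slot was attacked, and this signal must not depend on which honest clients were present. Here the server has only a noisy sum whose correct value is unknown. We obtain a suitable signal from a small reference group, although the reference is far less accurate than the estimate it certifies. This step uses the $\sqrt p$ resolution of the Gaussian energy test [12] and a transcript-counting argument from adaptive data analysis [13].

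Section II sets up the problem and Section III describes the protocol. Section IV states the results, Section V compares them with earlier bounds, and Section VI concludes. All proofs are in the Appendix.

## II. System Model

### A. Analog over-the-air aggregation

Consider one training round with a central server (CS) and $N$ clients. Client $n$ holds an update $\mathbf m_n\in\mathbb R^p$. We keep the uncoded channel-inversion precoder of [1], [3], with a fixed scaling factor $\rho$, and assume that all $N$ channels clear the threshold $h_{\min}$.

In slot $g=1,\dots,G$, the CS schedules a set $S_g$ of clients. It may choose $S_g$ using private randomness and everything received so far. After dividing by $\rho h_{\min}$, it observes
$$
\mathbf y_g=\sum_{n\in S_g\setminus\mathcal B}\mathbf m_n+\mathbf a_g+\mathbf z_g .\tag{1}
$$
Here $\mathcal B$ is the set of attackers and $\mathbf a_g$ is their signal. The noise vectors $\mathbf z_g\sim\mathcal N(\mathbf 0,s^2\mathbf I_p)$ are independent, with $s=\sigma/(\rho h_{\min})$ and $\sigma^2$ the receiver noise variance. The scheme of [1] is the case where $S_1,\dots,S_G$ form a random partition.

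The CS outputs an estimate $\hat{\boldsymbol\theta}$ of the mean $\boldsymbol\theta$ of the honest updates.

### B. Byzantine attacks

The attackers collude, know the protocol and all updates, and have unlimited power. As in the analysis of [1], a slot with no scheduled attacker is unaffected: $\mathbf a_g=\mathbf 0$ if $S_g\cap\mathcal B=\emptyset$. The set $\mathcal B$ and the updates are fixed before the CS draws its randomness. The attackers do not observe the receiver noise.

We distinguish two cases.

- **Announced schedule:** $\mathbf a_g$ may depend on $S_1,\dots,S_g$.
- **Secret schedule:** $\mathbf a_g$ may depend on the schedule only through $S_1\cap\mathcal B,\dots,S_g\cap\mathcal B$.

The second case requires private scheduling messages. It also requires that the attackers cannot measure a group's size by listening to it.

## III. Proposed Approach

Write $\beta=B/N$. Fix $\varepsilon\le 1/10$ with $1/\varepsilon$ an integer, and let $b=\max\{1,\lfloor\varepsilon/\beta\rfloor\}$. The CS forms $k\ge1$ groups of $b$ clients, where
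$$
kb\le N,\qquad k^2\le\varepsilon^5G,\qquad k\le\varepsilon^5p^{1/4}.\tag{2}
$$
Most groups contain no attacker. The aim is to make nearly all of them transmit together.

Let $\delta^2$ bound the variance of the honest updates, and set
$$
T=\frac{k^2}{\varepsilon^4},\quad r=\Big\lfloor\frac{G}{T+k^2}\Big\rfloor,\quad \nu=\frac{s}{b\sqrt r},\quad \Lambda=\nu p^{1/4}+\frac{200k\delta}{\sqrt b},\quad D=\frac{\Lambda}{\varepsilon^2}.
$$
A *step* on $X\subseteq[k]=\{1,\dots,k\}$ schedules all groups in $X$ together for $r$ slots. It returns the sum of the received vectors divided by $br$, so its noise is $\mathcal N(\mathbf 0,\nu^2\mathbf I_p)$. Define $\psi(z)=\min\{1,\max\{0,z/D^2\}\}$.

**Algorithm 1 (secret schedule)**

1. Draw $k$ disjoint groups of size $b$ uniformly at random. Set the active set to $\mathcal A=[k]$ and all scores to zero.
2. Run $k^2$ steps on $\{1\}$. Their average is the reference $\mathbf R$.
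3. For $t=1,\dots,T$:
   - With probability $1-\varepsilon$, take a *data step*, with $X_t=\mathcal A$. Otherwise take a *probe step*: draw $q$ with density $1/(\pi\sqrt{q(1-q)})$ on $(0,1)$, and put each $i\in\mathcal A$ in $X_t$ independently with probability $q$.
   - Let $\mathbf u_t$ be the result of the step on $X_t$, and compute
   $$Z_t=\big\|\mathbf u_t-|X_t|\mathbf R\big\|^2-p\nu^2\big(1+|X_t|^2/k^2\big).$$
   Reject the step ($F_t=1$) with probability $\psi(Z_t)$. Otherwise accept it ($F_t=0$).
   - After a probe step, add $F_t(\mathbf 1\{i\in X_t\}-q)/\sqrt{q(1-q)}$ to the score of each $i\in\mathcal A$. Delete from $\mathcal A$ every group whose score exceeds $2\sqrt T$.
4. Let $\mathcal I$ be the set of accepted data steps. Output $\hat{\boldsymbol\theta}=\sum_{t\in\mathcal I}\mathbf u_t\big/\sum_{t\in\mathcal I}|X_t|$, or $\mathbf 0$ if the denominator vanishes.

The algorithm uses at most $G$ slots. The noise energy in $\mathbf u_t-|X_t|\mathbf R$ has order $p\nu^2$, but it fluctuates only by order $\sqrt p\,\nu^2$. Subtracting its mean therefore exposes attacks far below the noise level. Rejection is randomized so that the attackers cannot frame an honest group by placing $Z_t$ next to a sharp threshold.

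## IV. Error and Convergence Analysis

**Assumption 1.**

(i) $|\mathcal B|\le B$, where $1\le B\le N/10$.

(ii) The set $\mathcal H$ of honest clients satisfies $|\mathcal H|^{-1}\sum_{n\in\mathcal H}\|\mathbf m_n-\boldsymbol\theta\|^2\le\delta^2$.

(iii) The CS knows $B$, $\delta$ and $s$.

Let $\mathcal E_{\rm ann}$ be the infimum of the numbers $e$ for which some protocol guarantees
$$\Pr(\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2>e)\le1/3$$
for all admissible updates and attacks under an announced schedule. Define $\mathcal E_{\rm sec}$ in the same way for a secret schedule. Put
$$
\Phi(x)=\beta\delta^2+\frac{ps^2}{G\,(xN/B)^2}.
$$
The first term is the known heterogeneity floor [8]. The second is the noise left when $xN/B$ honest clients transmit in all $G$ slots. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

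**Theorem 1 (announced schedule).** *Under Assumption 1, for all $G,p\ge1$,*
$$
\mathcal E_{\rm ann}\asymp\Phi\big(\min\{B,\ \ln 2G,\ \ln 2p\}\big).
$$

**Theorem 2 (secret schedule).** *Under Assumption 1, for all $G,p\ge1$,*
$$
c\,\Phi\big(\min\{B,\sqrt G,\sqrt{p\ln 2B}\}\big)\le\mathcal E_{\rm sec}\le C\,\Phi\big(\min\{B,\sqrt G,p^{1/4}\}\big).
$$
*In particular, if $p\ge\min\{B^4,G^2\}$, then*
$$
\mathcal E_{\rm sec}\asymp\frac BN\,\delta^2+\frac{ps^2}{GN^2}\Big(1+\frac{B^2}{G}\Big).\tag{3}
$$

**Theorem 3 (full gain).** *Under Assumption 1, for every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, if $G\ge C_\varepsilon B^2$ and $p\ge C_\varepsilon B^4$, then*
$$
\frac{(1-\varepsilon)\,ps^2}{G(N-B)^2}\le\mathcal E_{\rm sec}\le\frac{(1+\varepsilon)\,ps^2}{G(N-B)^2}+C_\varepsilon\beta\delta^2 .
$$

*Proof.* See Appendices A–C.

To reach the attack-free noise order $ps^2/(GN^2)$, an announced schedule needs both $G$ and $p$ to be exponential in $B$. A secret schedule needs $\Theta(B^2)$ slots and a polynomial dimension. Some polynomial condition on the dimension is necessary, because Theorem 2 forces $p$ to have order at least $B^2/\ln 2B$.

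We next turn to training. Let $f$ be the average of the honest losses $f_n$, and let $\mathbf w^\star$ be its minimizer. Assume that $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and that $\|f_n'-f'\|\le\delta_0$ everywhere. The honest clients send independent unbiased stochastic gradients with variance at most $\kappa^2$.

In each round, the CS runs the protocol of Theorem 2 a total of $M$ times. Each run uses $G'=\lfloor G/M\rfloor\ge1$ slots, fresh gradients, and $\delta^2=50(\delta_0^2+\kappa^2)$. The CS then takes a gradient step of size $1/L$, using the geometric median of the $M$ outputs as the gradient.

**Corollary 4.** *Let $1\le B\le N/10$ and $M=\lceil200\ln(j_0/\gamma)\rceil$. With probability at least $1-\gamma$, every round $j\le j_0$ satisfies*
$$
\|\mathbf w_j-\mathbf w^\star\|\le(1-\mu/L)^j\|\mathbf w_0-\mathbf w^\star\|+\sqrt A,
$$
*where*
$$
A=\frac{C}{\mu^2}\Big[\frac BN(\delta_0^2+\kappa^2)+\frac{ps^2}{G'N^2}\Big(1+\frac{B^2}{G'}+\frac{B^2}{\sqrt p}\Big)\Big].
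$$

*Proof.* See Appendix D.

## V. Comparison with Existing Bounds

The table gives the order of the noise term for $p\ge B^4$. The unit is $ps^2/N^2$, the noise of one attack-free slot. The first two rows assume $G\ge3B$.

| Scheme | General $G$ | $G\asymp B$ |
|---|---|---|
| Guarantee of [1] | $N^2$ | $N^2$ |
| Guarantee of [2] | $NG$ | $NB$ |
| Lower bound for $G$ equal disjoint groups | $G$ | $B$ |
| Best announced schedule | $B^2/(G\min\{B,\ln2G,\ln 2p\}^2)$ | $B/\ln^2 2B$ |
| Best secret schedule | $1/G+B^2/G^2$ | $1$ |
| Attackers known to the CS | $1/G$ | $1/B$ |

The third row holds even without attackers, by (9) below with $m=N/G$. Thus no replacement for the geometric median can bring the partition scheme to the secret-schedule rate.

The bounds of [1], [2] hold in mean square and require $G>2B$. Ours hold in probability and have no such requirement.

Our clients may transmit in many slots, whereas each client in [1] transmits once. In the regime of Theorem 3, this extra energy is not needed. Dividing $\rho$ by $\sqrt G$ limits each client to the energy of one transmission and replaces $s^2$ by $Gs^2$. The noise term is then at most $(1+\varepsilon)ps^2/(N-B)^2$, which matches plain averaging over the honest clients at the same energy.

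These comparisons are analytical. Our constants are large and have not been optimized, and we report no simulations.

## VI. Conclusion

The cost of Byzantine robustness in channel noise depends on what the attackers learn about the schedule. Announcing it limits the effective group size to $N/B$ times a logarithm. Keeping it secret raises that size to $\min\{N,(N/B)\sqrt G\}$ in high dimension, and no protocol does better. For secret schedules with $p<\min\{B^4,G^2\}$, our bounds need not match: the dimension required for the full gain lies between orders $B^2/\ln 2B$ and $B^4$. Coded transmission and imperfect channel knowledge are outside our model.

## Appendix

We use three standard facts.

**(G1)** If $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_T$ are independent $\mathcal N(\mathbf 0,\nu^2\mathbf I_p)$ vectors, the matrix with these columns has operator norm at most $\nu(\sqrt p+\sqrt T+4)$ with probability at least $1-e^{-8}$ [16]. On this event, every $\mathcal I\subseteq[T]$ satisfies $\|\sum_{t\in\mathcal I}\boldsymbol\zeta_t\|\le\nu\sqrt T(\sqrt p+\sqrt T+4)$.

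**(G2)** For $M$ centered Gaussian variables of variance at most $\nu^2$, the expected largest square is at most $C\nu^2\ln 2M$.

**(G3)** The median $\chi_p$ of the chi-square law with $p$ degrees of freedom is at least $p-2/3$ [17].

### A. Upper bounds for secret schedules

Call a group *clean* if it contains no attacker, and *dirty* otherwise. Let $k_0$ be the number of clean groups.

**Lemma 5.** *Suppose that (2) holds and $\varepsilon$ is below a sufficiently small absolute constant. With probability at least $2/3$, Algorithm 1 has $k_0\ge k/3$ and*
$$
\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|\le(1+C\varepsilon)\frac{s\sqrt{p/G}}{bk_0}+C\varepsilon^{-5/2}\sqrt\beta\,\delta .
$$

*Proof.* The definitions and (2) give
$$
\varepsilon/2\le b\beta\le1/10,\qquad k=\varepsilon^2\sqrt T,\qquad \sqrt T\le\varepsilon^3p^{1/4},\qquad rT\ge(1-3\varepsilon)G.\tag{4}
$$

*Step 1: the groups.* For a clean group $i$, let $\mathbf e_i$ be its mean update minus $\boldsymbol\theta$. For a dirty group, let $\mathbf e_i=\mathbf 0$. Each group is dirty with probability at most $1/10$. A clean group is a uniform $b$-subset of $\mathcal H$, so $\mathbb E\|\mathbf e_i\|\le\delta/\sqrt b$. By Markov's inequality, with probability at least $1-0.1-0.15-0.01=0.74$,
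$$
\text{group 1 is clean},\qquad k_0\ge k/3,\qquad \sum_{i=1}^k(\|\mathbf e_i\|+\|\mathbf e_1\|)\le\Lambda .
$$
Fix such a grouping, and fix the attackers' randomness. Then
$$
\mathbf R=\boldsymbol\theta+\mathbf e_1+\boldsymbol\xi/k,\qquad \mathbf u_t=|X_t|\boldsymbol\theta+\sum_{i\in X_t}\mathbf e_i+\mathbf v_t+\boldsymbol\zeta_t,
$$
where $\boldsymbol\xi,\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_T$ are independent $\mathcal N(\mathbf 0,\nu^2\mathbf I_p)$ vectors. The vector $\mathbf v_t$ is the contribution of the scheduled dirty groups, less $\boldsymbol\theta$ for each. It vanishes if $X_t$ contains no dirty group. By secrecy, it depends only on which dirty groups were scheduled in steps $1,\dots,t$.

*Step 2: the test.* Put $\mathbf d_i=\mathbf e_i-\mathbf e_1$, so that $\sum_i\|\mathbf d_i\|\le\Lambda$. For $X\subseteq[k]$, write $\mathbf d_X=\sum_{i\in X}\mathbf d_i$ and $\lambda=|X|/k$. Then $Z_t=Z_t(X_t)$, where, with $\mathbf v_t$ held fixed,
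$$
\begin{aligned}
Z_t(X)={}&\|\mathbf v_t+\mathbf d_X\|^2+2\langle\mathbf v_t+\mathbf d_X,\boldsymbol\zeta_t-\lambda\boldsymbol\xi\rangle\\
&+(\|\boldsymbol\zeta_t\|^2-p\nu^2)+\lambda^2(\|\boldsymbol\xi\|^2-p\nu^2)-2\lambda\langle\boldsymbol\zeta_t,\boldsymbol\xi\rangle .
\end{aligned}
$$
With the convention $0/0=0$, define
$$
Y_t=1+\frac{|\langle\boldsymbol\zeta_t,\boldsymbol\xi\rangle|}{\Lambda^2}+\sum_{\mathbf x\in\{\boldsymbol\zeta_t,\boldsymbol\xi\}}\left[\frac{|\langle\mathbf v_t,\mathbf x\rangle|}{\Lambda\|\mathbf v_t\|}+\frac{\sum_i|\langle\mathbf d_i,\mathbf x\rangle|+\big|\|\mathbf x\|^2-p\nu^2\big|}{\Lambda^2}\right].
$$

Condition on the *scheduling coins*. These are the step types, the values of $q$, and the uniform variables that are compared with $q$ to decide membership. We claim that $\mathbb EY_t^2\le C$ under this conditioning.

For every term except the one containing $\langle\mathbf v_t,\boldsymbol\xi\rangle$, this follows from Gaussian second moments, the bound $\Lambda^2\ge\nu^2\sqrt p$, and the independence of $\boldsymbol\zeta_t$ from $\mathbf v_t$. For the remaining term, note that $\mathbf v_t$ is now a fixed function of the bits $F_1,\dots,F_{t-1}$. It therefore belongs to a list of at most $2^T$ vectors that does not depend on $\boldsymbol\xi$. By (G2) and (4), that term has second moment at most $CT\nu^2/\Lambda^2\le C$. This proves the claim.

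Adding a group $i$ to $X$ changes $\mathbf d_X$ by $\mathbf d_i$ and $\lambda$ by $1/k$. Bounding the expansion term by term gives an absolute constant $C_1$ such that
$$
\max_X\big|Z_t(X)-\|\mathbf v_t\|^2\big|\le C_1Y_t\Lambda(\|\mathbf v_t\|+\Lambda),\tag{5}
$$
$$
\sum_i\max_X\big|Z_t(X\cup\{i\})-Z_t(X\setminus\{i\})\big|\le C_1Y_t\Lambda(\|\mathbf v_t\|+\Lambda).\tag{6}
$$

Let $V_t=2D+4C_1Y_t\Lambda$. If $\|\mathbf v_t\|\ge V_t$, then (5) gives $Z_t(X)\ge\|\mathbf v_t\|^2/2\ge D^2$, so $\psi(Z_t(X))=1$ for every $X$. An accepted step therefore has $\|\mathbf v_t\|<V_t$, and
$$
\mathbb E\big[(1-F_t)\|\mathbf v_t\|\big]\le CD.\tag{7}
$$

Define the influence of group $i$ by
$$\Delta_{t,i}=\max_X\big|\psi(Z_t(X\cup\{i\}))-\psi(Z_t(X\setminus\{i\}))\big|.$$
All influences vanish when $\|\mathbf v_t\|\ge V_t$. Otherwise (6) bounds their sum by $C_1Y_t\Lambda(V_t+\Lambda)/D^2$. Given the scheduling coins, this has expectation at most $C\Lambda/D=C\varepsilon^2$. Hence
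$$
\mathbb E\Big[\mathbf 1\{t\text{ is a probe step}\}\sum_i\Delta_{t,i}\Big]\le C\varepsilon^3.\tag{8}
$$
From now on we no longer condition on the scheduling coins.

*Step 3: few data steps are rejected.* Let $\mathcal A_t$ be the active set before step $t$. Given the past and $\boldsymbol\zeta_t$, the rejection probability is a function $h_t(X)$ of the scheduled set $X\subseteq\mathcal A_t$. This function includes the attackers' response to $X$.

Let $\bar h_t(q)$ be its mean when each active group is included with probability $q$. Differentiating this polynomial gives
$$
q(1-q)\,\bar h_t'(q)=\sum_{i\in\mathcal A_t}\mathbb E_q\big[h_t(X)(\mathbf 1\{i\in X\}-q)\big].
$$
Integrating against the density of $q$ shows that a probe step increases the total score by $(h_t(\mathcal A_t)-h_t(\emptyset))/\pi$ in expectation.

Let $\phi_{t,i}$ be the score increment of group $i$ in step $t$. It is zero in data steps and after deletion, and $\mathbb E\phi_{t,i}^2\le\varepsilon$. The final score of group $i$ is at most $2\sqrt T+\max_t|\phi_{t,i}|$, so its expectation is at most $3\sqrt T$. Summing over the groups gives
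$$
\frac\varepsilon\pi\sum_t\mathbb E\big[h_t(\mathcal A_t)-h_t(\emptyset)\big]\le3k\sqrt T=3\varepsilon^2T.
$$
Also $\mathbb Eh_t(\emptyset)\le\mathbb E\big|\|\boldsymbol\zeta_t\|^2-p\nu^2\big|/D^2\le2\varepsilon^4$. The expected number of probe steps is $\varepsilon T$. It follows that $\mathbb E[T-|\mathcal I|]\le C\varepsilon T$.

*Step 4: few clean groups are deleted.* Let $i$ be clean. Then $\mathbf v_t$ does not depend on whether $i\in X_t$. In a probe step with $i$ active, averaging $\phi_{t,i}$ over that indicator and the rejection coin gives
$$
\sqrt{q(1-q)}\,\big[\psi(Z_t(X_t\cup\{i\}))-\psi(Z_t(X_t\setminus\{i\}))\big],
$$
whose absolute value is at most $\Delta_{t,i}$. Let $\bar\phi_{t,i}$ be the conditional mean of $\phi_{t,i}$ given the past. By (8),
$$\sum_{i\text{ clean}}\sum_t\mathbb E|\bar\phi_{t,i}|\le C\varepsilon^3T.$$

If group $i$ is deleted, then either $\sum_t|\bar\phi_{t,i}|>\sqrt T$, or the martingale with increments $\phi_{t,i}-\bar\phi_{t,i}$ exceeds $\sqrt T$ at some time. The second event has probability at most $\varepsilon$, by Kolmogorov's inequality. Applying Markov's inequality to the first, the expected number of deleted clean groups is at most $\varepsilon k+C\varepsilon^3\sqrt T\le C\varepsilon k$.

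*Step 5: the estimate.* Apply Markov's inequality to (7) and to the conclusions of Steps 3 and 4. With conditional probability at least $0.96$, the event in (G1) holds, and
$$
\sum_{t\in\mathcal I}|X_t|\ge(1-C\varepsilon)Tk_0,\qquad\sum_{t\in\mathcal I}\|\mathbf v_t\|\le CDT.
$$
Since $\|\sum_{i\in X_t}\mathbf e_i\|\le\Lambda\le D$, we obtain
$$
\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|\le(1+C\varepsilon)\frac{\nu(\sqrt p+\sqrt T+4)}{k_0\sqrt T}+\frac{CD}{k}.
$$
By (4), we have $\sqrt T+4\le\varepsilon\sqrt p$ and $\nu/\sqrt T\le(1+C\varepsilon)s/(b\sqrt G)$. Moreover,
$$
\frac Dk\le\frac{\varepsilon\nu\sqrt p}{k\sqrt T}+C\varepsilon^{-5/2}\sqrt\beta\,\delta .
$$
These bounds give the stated error. The overall probability is at least $0.74\cdot0.96>2/3$. ∎

**The one-group protocol.** Schedule a single random group of size $b_0=\lfloor1/(10\beta)\rfloor$ in all slots, and average. The group is clean with probability at least $0.9$. In that case the mean squared error is at most $\delta^2/b_0+ps^2/(Gb_0^2)$. By Markov's inequality, both $\mathcal E_{\rm ann}$ and $\mathcal E_{\rm sec}$ are at most $C\Phi(1)$.

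**Upper bound in Theorem 2.** Fix $\varepsilon$ to be a small absolute constant. Let $x=\min\{B,\sqrt G,p^{1/4}\}$ and $k=\lfloor\varepsilon^5x\rfloor$. If $k=0$, then $x$ is bounded and the one-group protocol suffices. Otherwise (2) holds, and Lemma 5 applies with $bk_0\ge cx/\beta$.

**Upper bound in Theorem 3.** Take $k=\lfloor N/b\rfloor\le2B/\varepsilon$. Then (2) holds when $C_\varepsilon$ is large enough, and $k_0\ge k-B$. If $b=1$, then $bk_0\ge N-B$. If $b>1$, then $bk_0\ge N-b-bB\ge(1-2\varepsilon)N$. Square the bound of Lemma 5 using $(x+y)^2\le(1+\varepsilon)x^2+(1+1/\varepsilon)y^2$, and rescale $\varepsilon$.

### B. Upper bound for announced schedules

Let $\ell=\min\{B,\ln2G,\ln2p\}$. If $\ell$ is below a large absolute constant, the one-group protocol suffices. Otherwise redefine
$$
m=\Big\lfloor\frac{\ell}{20\beta}\Big\rfloor,\qquad T=\lfloor e^{\ell/5}\rfloor,\qquad r=\Big\lfloor\frac G{2T}\Big\rfloor,\qquad\nu=\frac{s}{m\sqrt r}.
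$$
Then $T^3\le p$, $rT\ge G/4$, $m\le N/20$ and $1\le(m/b_0)^2\le T$.

The CS first schedules a random group of size $b_0$ for $rT$ slots. With probability at least $0.89$, this group is clean and its mean differs from $\boldsymbol\theta$ by a vector $\mathbf e$ with $\|\mathbf e\|^2\le100\delta^2/b_0$. Condition on such a group. It gives a reference $\mathbf R=\boldsymbol\theta+\mathbf e+\boldsymbol\xi$, where $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\nu_0^2\mathbf I_p)$ and $\nu_0^2=s^2/(b_0^2rT)\le\nu^2$.

The CS next draws a list of independent uniform $m$-subsets of the clients. In step $t=1,\dots,T$, it schedules the current subset for $r$ slots. Dividing the received sum by $mr$ gives $\mathbf u_t=\boldsymbol\theta+\mathbf e+\mathbf v_t+\boldsymbol\zeta_t$, where $\boldsymbol\zeta_t\sim\mathcal N(\mathbf 0,\nu^2\mathbf I_p)$ is the channel noise and the equation defines $\mathbf v_t$. The CS accepts if
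$$
Z_t:=\|\mathbf u_t-\mathbf R\|^2-p(\nu^2+\nu_0^2)\le D_0^2:=306\delta^2/b_0+C_2\nu^2\sqrt{pT}.
$$
Otherwise it moves to the next subset. It outputs the mean of the accepted $\mathbf u_t$.

Given the list and the attackers' randomness, $\mathbf v_t$ is a function of the earlier decisions. Apply (G2) to the inner products with $\boldsymbol\zeta_t-\boldsymbol\xi$ over all steps and decision histories. Apply Chebyshev's inequality to each $\|\boldsymbol\zeta_t-\boldsymbol\xi\|^2$. For a suitable absolute constant $C_2$, with probability at least $0.99$ every $t$ satisfies
$$
\big|Z_t-\|\mathbf v_t\|^2\big|\le C\nu\sqrt T\|\mathbf v_t\|+C\nu^2\sqrt{pT}\le\tfrac12\|\mathbf v_t\|^2+C_2\nu^2\sqrt{pT}.
$$

Call a subset *good* if it is clean and its mean is within $\delta\sqrt{2/m}$ of $\boldsymbol\theta$. A good subset has $\|\mathbf v_t\|^2\le204\delta^2/b_0$, so it is never rejected on this event. Each subset is good with probability at least
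$$\tfrac12\Big(1-\frac{B}{N-m}\Big)^m\ge\tfrac12e^{-\ell/10}.$$
Hence one of the first $\lfloor T/2\rfloor$ subsets is good with probability at least $0.99$, and then at least $T/2$ steps are accepted.

Every accepted step has $\|\mathbf v_t\|^2\le4D_0^2$. By (G1) and $T^3\le p$, the squared error is at most $C(D_0^2+p\nu^2/T)\le C\Phi(\ell)$. The total failure probability is below $1/3$. ∎

### C. Lower bounds

We prove a separate bound for each term. Taking their maximum and using (G3) gives the lower bounds in Theorems 1–3.

**1) Heterogeneity (as in [8]).** Let $B$ clients transmit a vector $\mathbf v$ with $\|\mathbf v\|^2=\delta^2/\beta$, and let the others transmit $\mathbf 0$. If everyone is honest, then $\boldsymbol\theta=\beta\mathbf v$. If those $B$ clients are attackers, then $\boldsymbol\theta=\mathbf 0$. Both cases are admissible and produce the same observations. Hence both errors are at least $\beta\delta^2/4$.

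**2) Known attackers.** In parts 2–5, all honest updates equal $\boldsymbol\theta\sim\mathcal N(\mathbf 0,\tau^2\mathbf I_p)$. Suppose slot $g$ delivers $n_g\boldsymbol\theta$ plus fresh $\mathcal N(\mathbf 0,s_g^2\mathbf I_p)$ noise. Suppose also that $n_g$ and $s_g$ are determined by earlier observations and by side randomness independent of $\boldsymbol\theta$ and the noise.

Given the observations and the side randomness, $\boldsymbol\theta$ is Gaussian with covariance $(\tau^{-2}+\sum_gn_g^2/s_g^2)^{-1}\mathbf I_p$. A ball of given radius has the largest posterior mass when it is centered at the posterior mean. Thus, with conditional probability at least $1/2$,
$$
\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\ge\frac{\chi_p}{\tau^{-2}+\sum_gn_g^2/s_g^2}.\tag{9}
$$
If $n_g\le m$ and $s_g=s$ for all $g$, letting $\tau\to\infty$ gives the lower bound $\chi_ps^2/(Gm^2)$. With $B$ silent attackers we may take $m=N-B$, under either kind of schedule.

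**A jamming experiment.** Parts 3 and 4 use the following experiment. The attackers transmit $\boldsymbol\theta$ like everyone else. A bit $J_g$ is chosen from the schedule, the set $\mathcal B$ and independent coins. When $J_g=1$, independent $\mathcal N(\mathbf 0,\Gamma^2\mathbf I_p)$ noise is added to slot $g$. Let $W$ be the event that:

- $|\mathcal B|\le B$;
- every jammed slot contains an attacker;
- every unjammed slot has $|S_g|\le m$.

On $W$, the run coincides with that of an admissible attack, namely the one that omits the jamming when no attacker is scheduled. The event $W$ is determined by the conditioning in (9). If $\Pr(W)\ge3/4$ for every protocol, then $W$ and (9) hold together with probability at least $3/8>1/3$. Letting $\tau,\Gamma\to\infty$ gives the lower bound $\chi_ps^2/(Gm^2)$.

Taking $\tau^2=s^2/(Gm^2)$ instead loses only a factor of two, so the argument does not rely on large updates.

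**3) Announced schedule: the number of slots.** Let $\mathcal B$ be a uniform $B$-subset. Put $m=\ln(4G)/\beta$ and $J_g=\mathbf 1\{|S_g|>m\}$. In this experiment the schedule is independent of $\mathcal B$. A fixed set of size $j$ misses $\mathcal B$ with probability at most $e^{-\beta j}$. Hence $\Pr(W)\ge1-Ge^{-\beta m}=3/4$, and
$$
\mathcal E_{\rm ann}\ge\frac{\chi_ps^2\beta^2}{G\ln^2(4G)}.
$$

**4) Secret schedule: the number of slots.** The attackers now see only their own count $j_g=|S_g\cap\mathcal B|$. As in lower bounds for fingerprinting codes [9], they respond at random according to a smooth function of this count.

Let the indicators $x_n=\mathbf 1\{n\in\mathcal B\}$ be independent with mean $a=\beta/10$. Set
$$
K=\lceil20\sqrt G\rceil,\qquad\omega=\frac{\pi}{2K},\qquad\pi_j=\sin^2(\min\{j+1,K\}\,\omega),\qquad m=\frac{4K}{a}.
$$
Draw $J_g\sim\mathrm{Ber}(\pi_{j_g})$.

For $1\le j<K$, put $u=j\omega$. Then $\sin2u\ge\sin\omega$, so $|\sin(2u+\omega)|\le2\sin2u$. Bounding relative entropy by chi-square divergence gives
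$$
\mathrm{KL}\big(\mathrm{Ber}(\pi_j)\,\|\,\mathrm{Ber}(\pi_{j-1})\big)\le\frac{4\sin^2\omega\,\sin^2(2u+\omega)}{\sin^22u}\le\frac{40}{K^2}.
$$
For $j\ge K$, this relative entropy is zero.

Fix $\boldsymbol\theta$, all Gaussian noise vectors and the randomness of the CS. Each $S_g$ is then a function of $J_1,\dots,J_{g-1}$. Write $\mathbf J=(J_1,\dots,J_G)$. Independence of the $x_n$ and the chain rule for relative entropy give
$$
\begin{aligned}
I(\mathcal B;\mathbf J)&\le\sum_nI(x_n;\mathbf J\mid x_{-n})\\
&\le\sum_na\,\mathbb E\,\mathrm{KL}\big(P_{\mathbf J\mid x_n=1,x_{-n}}\,\|\,P_{\mathbf J\mid x_n=0,x_{-n}}\big)\\
&\le\frac{40}{K^2}\,\mathbb E\sum_gj_g\mathbf 1\{j_g<K\}\le\frac{40G}{K}\le\frac K{10}.
\end{aligned}
$$

Let $U$ be the event that some slot has $|S_g|>m$ and $j_g<K$. Under the product of the laws of $\mathcal B$ and $\mathbf J$, a Chernoff bound gives $U$ probability at most
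$$Ge^{K-am(1-1/e)}\le e^{-1.4K}.$$
Data processing applied to the indicator of $U$ therefore yields
$$
\Pr(U)\le\frac{I(\mathcal B;\mathbf J)+\ln2}{1.4K}\le0.1 .
$$

An unjammed slot has $j_g<K$, so outside $U$ its size is at most $m$. Moreover, $\Pr(|\mathcal B|>B)\le0.1$. The probability that some slot with $j_g=0$ is jammed is at most $G\omega^2\le0.01$. Thus $\Pr(W)\ge3/4$, and
$$
\mathcal E_{\rm sec}\ge\frac{c\,ps^2\beta^2}{G^2}.
$$

**5) Announced schedule: the dimension.** Let $\mathcal B$ be a uniform $B$-subset, and put $m=\ln(25p)/\beta$ and $\tau^2=s^2/(Gm^2)$. Scheduled attackers behave honestly when $|S_g|\le m$, and cancel the honest sum otherwise. Let $P$ be the resulting joint law of $\boldsymbol\theta$, $\mathcal B$ and the transcript.

Let $P_0$ be the corresponding law when every slot larger than $m$ contains only noise. Under $P_0$, the set $\mathcal B$ is independent of $\boldsymbol\theta$ and the schedule. Since $\beta m\ge2$,
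$$
\mathrm{KL}(P_0\|P)\le\frac{Gp\tau^2}{2s^2}\sup_{j\ge m}j^2e^{-\beta j}=\frac{pe^{-\beta m}}2=\frac1{50}.
$$
By Pinsker's inequality, the total variation distance is at most $0.1$. Applying (9) under $P_0$ shows that, under $P$, the squared error is at least $\chi_ps^2/(2Gm^2)$ with probability at least $0.4$. Hence
$$
\mathcal E_{\rm ann}\ge\frac{\chi_ps^2\beta^2}{2G\ln^2(25p)}.
$$

**6) Secret schedule: the dimension.** We reduce to location estimation under mean-shift contamination. The Fourier construction is of the kind used for that problem in [14].

Choose units with $s^2/G=1$. Whenever it is scheduled, client $n$ transmits $(x_n,0,\dots,0)$. Under the two hypotheses $\pm$, the $x_n$ are independent with law
$$P_\pm=(1-a)\boldsymbol\delta_{\pm d}+aQ_\pm,\qquad a=\beta/10,$$
where $\boldsymbol\delta_x$ is the point mass at $x$. The clients drawn from $Q_\pm$ are the attackers.

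Fix a real Schwartz function $V$ whose Fourier transform equals $1$ on $[-1,1]$. For $\Omega\ge1$, put $V_\Omega(x)=\Omega V(\Omega x)$ and $d=a/(\Omega\|V'\|_1)$. The signed density
$$\frac{1-a}{a}(\boldsymbol\delta_d-\boldsymbol\delta_{-d})*V_\Omega$$
has integral zero and $L^1$ norm at most $2$. It therefore equals $Q_--Q_+$ for two probability measures $Q_\pm$, which we now fix.

Let $\varphi$ be the standard normal density. Then
$$
\|(P_+-P_-)*\varphi\|_1\le2d\,\|\varphi'-V_\Omega*\varphi'\|_1\le Cd\,e^{-\Omega^2/4}.
$$
The last step uses $\|h\|_1\le C(\|\hat h\|_2+\|(\hat h)'\|_2)$. The transform in question vanishes on $[-\Omega,\Omega]$, and both it and its derivative are bounded by $C(1+u^2)e^{-u^2/2}$ at frequency $u$.

Change the clients' laws from $P_+$ to $P_-$ one client at a time. Given the other clients' values, the whole transcript can be simulated from $G$ independent $\mathcal N(x_n,s^2)$ samples, by using the $g$th sample whenever $n\in S_g$. The mean of these samples is sufficient for $x_n$ and has law $\mathcal N(x_n,1)$. The two transcript laws are therefore at total variation distance at most
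$$CNd\,e^{-\Omega^2/4}\le CBe^{-\Omega^2/4}.$$
This is at most $0.1$ when $\Omega^2=C\ln2B$ with $C$ large enough.

Under one of the two hypotheses, any estimator then errs by at least $d$ with probability at least $0.45$. Discarding the event $|\mathcal B|>B$ leaves probability at least $0.35>1/3$. Restoring the units gives
$$
\mathcal E_{\rm sec}\ge\frac{c\,s^2\beta^2}{G\ln2B},
$$
which is, up to a constant, the noise term of $\Phi(\sqrt{p\ln 2B})$. ∎

### D. Proof of Corollary 4

Condition on everything before a given run. By Markov's inequality, the fresh gradients satisfy Assumption 1(ii) with probability at least $0.98$. With probability at least $0.98$, their mean is within squared distance $50\kappa^2/|\mathcal H|\le C\beta\kappa^2$ of $f'(\mathbf w_j)$. By Theorem 2, the output of the run is thus within $\mu\sqrt A/2$ of $f'(\mathbf w_j)$ with probability at least $0.6$, if the constant in $A$ is large enough.

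By the Azuma–Hoeffding inequality, at least $55\%$ of the $M$ runs in a round succeed, except with probability $e^{-M/200}\le\gamma/j_0$. If at least $55\%$ of a set of points lie within distance $e$ of a vector, their geometric median lies within $2e$ of it [15, Lemma 2.1]. Hence, with probability at least $1-\gamma$, all $j_0$ gradient estimates have error at most $\mu\sqrt A$.

An exact gradient step of size $1/L$ contracts the distance to $\mathbf w^\star$ by the factor $1-\mu/L$. Therefore
$$
\|\mathbf w_{j+1}-\mathbf w^\star\|\le(1-\mu/L)\|\mathbf w_j-\mathbf w^\star\|+(\mu/L)\sqrt A .
$$
Iterating this inequality proves the corollary. ∎
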